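# Capacity-Achieving Lattice Codes Above 0 dB Need an AWGN-Good Sublattice

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lattice Gaussian coding turns an AWGN-good lattice into a capacity-achieving code for the power-constrained additive white Gaussian noise (AWGN) channel. We prove a converse for signal-to-noise ratio $\mathsf{SNR}\ge1$. Cosets of a sequence of $n$-dimensional lattices contain capacity-achieving codes, with any shaping and any decoder, if and only if the lattices have sublattices of rank $n-o(n)$ that are AWGN-good for the minimum mean-square error (MMSE) noise variance. For $\mathsf{SNR}>1$ and spherical or Gaussian shaping, the sublattice can be taken to have index $e^{o(n)}$ among the lattice points in its span. For $\mathsf{SNR}>1$ and a small flatness factor, we also find the leading term of the gap between the capacity of a lattice constellation and that of the channel, uniformly in the dimension and the shift. The discrete Gaussian distribution attains it. This optimality needs a condition on the SNR: for $\mathsf{SNR}\le1/8$, fine one-dimensional lattices carry inputs with an exponentially smaller gap.

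## I. Introduction

Lattices can achieve the capacity of the Gaussian channel in several ways. Urbanke and Rimoldi [1] used the lattice points in a ball, with maximum-likelihood (ML) decoding. Erez and Zamir [2] showed that lattice decoding suffices after MMSE scaling, using nested lattices. Ling and Belfiore [3] replaced the shaping lattice by a discrete Gaussian distribution, under conditions on the flatness factor and the SNR. Campello, Dadush and Ling [4] removed both conditions by choosing a suitable shift. The last three schemes start from the same object: a lattice that is AWGN-good in the sense of Poltyrev [5] for the noise variance

$$\tilde\sigma_w^2=\frac{P\sigma_w^2}{P+\sigma_w^2},$$

where $P$ is the signal power and $\sigma_w^2$ is the channel noise variance.

In this paper, we ask whether that object can be avoided. Can a lattice on which lattice Gaussian coding fails be rescued by better shaping, a carefully placed coset, or a stronger decoder? The variance $\tilde\sigma_w^2$ enters the known schemes through their receiver. The two-sided error bound of [3], for instance, shows that AWGN-goodness is needed for that particular scheme when its flatness factors are small. An arbitrary code, however, may use a tiny and irregular part of a coset, and ML decoding involves no scaling. To the best of our knowledge, no converse has been given in this generality.

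We show that no rescue is possible when $\mathsf{SNR}\ge1$. If cosets of a sequence of lattices contain any capacity-achieving codes, then the lattices contain sublattices of almost full rank that are AWGN-good for $\tilde\sigma_w^2$. Lattice Gaussian coding on cosets of these sublattices then achieves capacity too. For $\mathsf{SNR}>1$ and the ball-shaped codes of [1], the sublattice differs from the original lattice only by $o(n)$ dimensions and a subexponential index.

The same question arises for constellations of finite dimension. The discrete Gaussian, or Maxwell–Boltzmann, distribution is the standard choice because it maximizes entropy for a given power [6], but this does not make it optimal for mutual information. Its gap to capacity per dimension was bounded in [3, Theorem 2] by $6\varepsilon/n$, where $\varepsilon$ is the flatness factor at $\tilde\sigma_w$. For $\mathsf{SNR}>1$ and small $\varepsilon$, we find the leading term of this gap, which is at most $\varepsilon^2/(4n)$, and prove that no input on any coset improves it. Related work constrains the cardinality [7] or the entropy [8] of the input, whereas we prescribe its support.

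The converses rest on one observation. A lattice-valued input $X$ with output $Y$ splits as $(X-\alpha Y)+\alpha Y$, where $\alpha$ is the MMSE coefficient. Near capacity, $Y$ is nearly Gaussian, as is well known for good codes [9]. If $\mathsf{SNR}>1$, then $X-\alpha Y$ has the law of a degraded version of $Y$, so it is nearly Gaussian as well, with a smaller variance than $\alpha Y$. Yet the two terms agree modulo the lattice, up to a sign and a shift. Two Gaussians of different variances must therefore look alike modulo the lattice, and this is a condition on the lattice alone.

Section II collects properties of the Kullback–Leibler (KL) flatness factor. Section III proves the converse to lattice Gaussian coding. Section IV treats the capacity of a lattice constellation, and Section V discusses what remains open. Logarithms are natural.

## II. Lattice Gaussian Distribution and KL Flatness Factor

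### A. Preliminaries

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice with volume $V(\Lambda)$, dual $\Lambda^*$ and covering radius $\mu(\Lambda)$. A lattice of lower rank is always regarded as a lattice in its own span. A sublattice $\Lambda'$ is *primitive* if $\Lambda'=\Lambda\cap\operatorname{span}\Lambda'$. In that case $\Lambda/\Lambda'$ denotes the projection of $\Lambda$ orthogonally to $\Lambda'$, and $V(\Lambda)=V(\Lambda')V(\Lambda/\Lambda')$.

We write $G_t$ for a centered Gaussian vector of variance $t$ per dimension, and $\phi_t$ for its density. Let $P_e(L,t)$ be the probability that $G_t$ leaves the Voronoi cell of $L$.

**Definition 1 (AWGN-good lattices).** Lattices $L_n$ of rank $m_n\to\infty$ are *AWGN-good for variance $t$* if $V(L_n)^{2/m_n}/t\to2\pi e$ and $P_e(L_n,t)\to0$.

By the sphere bound, the second condition alone forces $\liminf V(L_n)^{2/m_n}/t\ge2\pi e$ [5].

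The channel is $Y=X+W$, with independent noise $W\sim\phi_{\sigma_w^2}$. An *input* is a random vector with $\mathbb E\|X\|^2\le nP$. The parameters $P$ and $\sigma_w^2$ are fixed. Put $\mathsf{SNR}=P/\sigma_w^2$, $C=\frac12\log(1+\mathsf{SNR})$, and

$$\alpha=\frac{P}{P+\sigma_w^2},\qquad a=\alpha\sigma_w^2=\tilde\sigma_w^2,\qquad b=\alpha P.$$

Thus $a+b=P$ and $b/a=\mathsf{SNR}$. The *gap* of an input, per block of $n$ channel uses, is

$$\delta(X)=nC-\mathbb I(X;Y)=\mathbb D(Y\,\|\,\phi_{P+\sigma_w^2})+\frac{nP-\mathbb E\|X\|^2}{2(P+\sigma_w^2)}.\tag{1}$$

**Definition 2 (Codes on a lattice).** A *code on $\Lambda$* is an input $X$ supported on some coset of $\Lambda$, together with a decoder. Let $Q$ be its probability mass function. A sequence of codes *achieves capacity* if the average error probability tends to zero and, for every $\eta>0$,

$$\mathbb P\{Q(X)\le e^{-n(C-\eta)}\}\to1.$$

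For equiprobable codewords this is the usual definition. For other codes it prevents rare codewords from inflating the rate.

### B. Flatness Factors

The discrete Gaussian distribution $D_{\Lambda+c,\sigma}$ gives $x\in\Lambda+c$ a probability proportional to $\phi_{\sigma^2}(x)$. It is the law of $G_{\sigma^2}$ given its coset. The density of $G_t\bmod\Lambda$ with respect to the uniform distribution is

$$p_t(x)=V(\Lambda)\sum_{\lambda\in\Lambda}\phi_t(x+\lambda)=\sum_{\xi\in2\pi\Lambda^*}e^{-t\|\xi\|^2/2}e^{i\langle\xi,x\rangle}.\tag{2}$$

In particular $p_t(x)\le p_t(0)$. The flatness factor used in [3] is

$$\epsilon_\Lambda(\sigma)=\max_x|p_{\sigma^2}(x)-1|=p_{\sigma^2}(0)-1.$$

We also use the KL flatness factor [10], which is the capacity of the mod-$\Lambda$ channel [11]. As a function of the variance, it is

$$K_\Lambda(t)=\mathbb E\log p_t(G_t)\ge0.$$

The associated equivocation is

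$$H_\Lambda(t)=\mathbb H(G_t\mid G_t\bmod\Lambda)=\frac n2\log(2\pi et)-\log V(\Lambda)+K_\Lambda(t).\tag{3}$$

Both vanish for the zero lattice. We omit the subscript when it is $\Lambda$.

### C. Properties of the KL Flatness Factor

The following facts are standard, and we include short proofs.

**Lemma 1.** For every lattice and every $t>0$:

1. $\|\nabla\log p_t(x)\|\le\|x\|/t$.
2. $K$ is nonincreasing and convex, and $H$ is nondecreasing.
3. $K(t)\le\mu(\Lambda)^2/(2t)$.
4. If $\Lambda'$ is primitive, then $H_{\Lambda'}\le H_\Lambda\le H_{\Lambda'}+H_{\Lambda/\Lambda'}$ and $K_\Lambda\le K_{\Lambda'}+K_{\Lambda/\Lambda'}$.

*Proof.* The gradient equals $-m/t$, where $m$ is the mean of $D_{\Lambda+x,\sqrt t}$. We have

$$p_t(0)\ge p_t(x-m)\ge e^{\|m\|^2/2t}p_t(x)\ge e^{(\|m\|^2-\|x\|^2)/2t}p_t(0).$$

The second step is Jensen's inequality. The third follows by pairing $\lambda$ with $-\lambda$, as in [12]. This proves 1).

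By de Bruijn's identity on the torus, $K'(t)=-J(t)/2$, where $J(t)=\mathbb E\|\nabla\log p_t(G_t)\|^2$. Convolution does not increase Fisher information, so $J$ is nonincreasing. Also $J(t)\le n/t$ by 1). This proves 2).

The uniform distribution is the average of $p_t(\cdot-x)$ over $x$ in the Voronoi cell. By data processing, the divergence of $p_t$ from such a translate is at most $\|x\|^2/(2t)$. Convexity of the divergence gives 3).

For 4), split $G_t=(G',G'')$ along $\operatorname{span}\Lambda'$ and its orthogonal complement. Given $G''$, knowing $G_t\bmod\Lambda$ is equivalent to knowing $G'\bmod\Lambda'$. Hence

$$H_\Lambda(t)=H_{\Lambda'}(t)+\mathbb H(G''\mid G_t\bmod\Lambda).$$

The last term lies between $0$ and $H_{\Lambda/\Lambda'}(t)$. The bound for $K$ follows from (3). ∎

The next lemma applies the Wasserstein continuity method of Polyanskiy and Wu [13] to the periodic density (2). Its constants do not depend on the lattice.

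**Lemma 2 (Continuity).** If $\mathbb D(U\|\phi_s)\le\delta$, there is a coupling with $\mathbb E\|U-G_s\|^2\le2s\delta$ and, for every $t>0$,

$$\mathbb E\,|\log p_t(U)-\log p_t(G_s)|\le\frac st\left(\sqrt{2n\delta}+\delta\right).$$

Moreover, $\operatorname{Var}[\log p_t(G_s)]\le ns^2/t^2$.

*Proof.* Talagrand's inequality [14] gives the coupling. Integrating Lemma 1.1 along a segment bounds the difference of logarithms by

$$\frac1t\left(\|G_s\|\,\|U-G_s\|+\tfrac12\|U-G_s\|^2\right).$$

Now apply the Cauchy–Schwarz inequality. The variance bound follows from the Gaussian Poincaré inequality and Lemma 1.1. ∎

## III. Converse to Lattice Gaussian Coding

### A. Good Constellations

We first show that an input with a small gap forces $K$ to be almost constant on an interval. For $\beta\ge1/2$, define

$$a_\beta=(1-\beta)^2P+\beta^2\sigma_w^2=a+(\beta-\alpha)^2(P+\sigma_w^2),\qquad b_\beta=\beta^2(P+\sigma_w^2).$$

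Then $a_\alpha=a$, $b_\alpha=b$ and $b_\beta-a_\beta=(2\beta-1)P$.

**Proposition 1.** Let $X$ be any input on a coset of $\Lambda$, with gap $\delta$. For every $\beta\ge1/2$,

$$K(a_\beta)-K(b_\beta)\le2\sqrt{2n\delta}+3\delta.\tag{4}$$

*Proof.* Put $B=\beta Y$ and $U=X-B=(1-\beta)X-\beta W$. Since $\beta^2-(1-\beta)^2=2\beta-1\ge0$, the vector $U$ has the law of $(1-\beta)Y$ plus independent Gaussian noise of variance $(2\beta-1)\sigma_w^2$. By (1) and data processing,

$$\mathbb D(U\|\phi_{a_\beta})\le\delta,\qquad \mathbb D(B\|\phi_{b_\beta})\le\delta.\tag{5}$$

Since $U+B$ is constant modulo $\Lambda$, the vectors $U\bmod\Lambda$ and $B\bmod\Lambda$ have the same divergence $D$ from the uniform distribution. Now

$$D=\mathbb D(U\bmod\Lambda\,\|\,G_{a_\beta}\bmod\Lambda)+\mathbb E\log p_{a_\beta}(U),$$

and the first term lies in $[0,\delta]$. Lemma 2 gives $D\ge K(a_\beta)-\sqrt{2n\delta}-\delta$. The same decomposition for $B$ gives $D\le K(b_\beta)+\sqrt{2n\delta}+2\delta$. ∎

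Consider now the dithered lattice Gaussian input of [4]. Draw $X\sim\phi_P$ and reveal $S=X\bmod\Lambda$ to the receiver, so that $X\sim D_{\Lambda+S,\sqrt P}$ given $S$. Given $Y$, the vector $X$ is Gaussian with variance $a$. The gap of this scheme is therefore

$$\delta_G(\Lambda)=nC-\mathbb I(X;Y\mid S)=\mathbb I(S;Y)=K(a)-K(P).\tag{6}$$

If $\mathsf{SNR}>1$, then $a<b<P$, and convexity gives $K(a)-K(P)\le\frac{b}{b-a}[K(a)-K(b)]$. Taking $\beta=\alpha$ in (4), we obtain the following comparison.

**Theorem 1 (Arbitrary shaping versus Gaussian shaping).** Let $\mathsf{SNR}>1$. If some input on some coset of an $n$-dimensional lattice $\Lambda$ has gap $\delta$, then

$$\frac{\delta_G(\Lambda)}n\le\frac{\mathsf{SNR}}{\mathsf{SNR}-1}\left(2\sqrt{\frac{2\delta}n}+\frac{3\delta}n\right).$$

### B. Extracting an AWGN-Good Sublattice

A small value of $K(a)-K(P)$ does not make $K(a)$ small, because the lattice may be extremely sparse in a few directions. We remove these directions with two known results. A lattice is *stable* if it has volume one and all its nonzero sublattices have volume at least one.

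- Every lattice has a canonical filtration $\{0\}=\Lambda_0\subset\dots\subset\Lambda_k=\Lambda$ by primitive sublattices. Each quotient $\Gamma_j=\Lambda_j/\Lambda_{j-1}$ is a stable lattice scaled by a factor $s_j$, and $s_1<\dots<s_k$ (see [15], [16]).
- There is an absolute constant $A$ such that every stable lattice of rank $d$ has covering radius at most $A\sqrt d$. Regev and Stephens-Davidowitz [16, Sec. 6] derived this from the slicing conjecture, which Klartag and Lehec have since proved [17].

**Lemma 3 (Removing sparse directions).** Let $a>0$, $A'=\frac12(A^2+\log2\pi e)$ and $T=ae^{2A'+2}$. There is a primitive sublattice $\Lambda'$, of rank $n-d$, such that for all $t\ge T$,

$$d+K_{\Lambda'}(a)\le K_\Lambda(a)-K_\Lambda(t)+\frac{A^2Tn}{2t}.\tag{7}$$

*Proof.* Let $d_j$ be the rank of $\Gamma_j$. By Lemma 1.3 and (3),

$$K_{\Gamma_j}(t)\le\frac{A^2d_js_j^2}{2t},\qquad H_{\Gamma_j}(s_j^2)\le A'd_j.$$

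Let $\Lambda'$ be the last $\Lambda_j$ with $s_j^2\le T$, or $\{0\}$ if there is none. Subadditivity gives $K_{\Lambda'}(t)\le A^2Tn/(2t)$. Together with the monotonicity of $H$, it also gives $H_{\Lambda/\Lambda'}(T)\le A'd$. Since $K_{\Lambda/\Lambda'}$ is nonincreasing,

$$H_{\Lambda/\Lambda'}(t)\le A'd+\frac d2\log\frac tT=\frac d2\log\frac ta-d.$$

By Lemma 1.4,

$$H_\Lambda(t)-H_\Lambda(a)\le H_{\Lambda'}(t)-H_{\Lambda'}(a)+\frac d2\log\frac ta-d.$$

Substituting (3) cancels the logarithms and yields (7). ∎

The next step is a random-hashing argument, in the spirit of the mod-$p$ ensembles of Loeliger [18].

**Lemma 4 (Thinning).** Let $\Lambda'$ have rank $m$, and let $a,\rho>0$. There is a sublattice $L$ of rank $m$ with

$$\log[\Lambda':L]\le H_{\Lambda'}(a)+2\rho+\log2,\qquad P_e(L,a)\le\frac{4m}{\rho^2}+e^{-\rho}.$$

*Proof.* Define $p_a$ for $\Lambda'$, and let $\iota(z)=\log p_a(z)-\log(V(\Lambda')\phi_a(z))$. Then $e^{-\iota(z)}$ is the probability of $z$ given its coset, and $\mathbb E\,\iota(G_a)=H_{\Lambda'}(a)$. Lemma 1.1 gives $\|\nabla\iota(z)\|\le2\|z\|/a$, so $\operatorname{Var}\iota(G_a)\le4m$ by the Poincaré inequality.

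In each coset, list the points with $\iota(z)\le H_{\Lambda'}(a)+\rho$. A list has at most $M=e^{H_{\Lambda'}(a)+\rho}$ points, and it is the intersection of its coset with a ball. The vector $G_a$ is unlisted with probability at most $4m/\rho^2$.

Choose a prime $q\in[Me^\rho,2Me^\rho]$. Two distinct points of a list cannot differ by an element of $q\Lambda'$, since the segment joining them would contain $q+1>M$ listed points. Let $L$ be the kernel of a uniformly random homomorphism $\Lambda'\to\mathbb Z_q$, so that its index is at most $q$. A given listed point is congruent modulo $L$ to another listed point with probability at most $M/q\le e^{-\rho}$.

Hence, for some $L$, one can recover $G_a$ from $G_a\bmod L$ with the stated error probability. Choosing the shortest vector in the coset is the optimal rule, and its error probability is $P_e(L,a)$. ∎

### C. The Converse Theorem

**Theorem 2 (Lattices that support capacity-achieving codes).** Let $\mathsf{SNR}\ge1$, and let $\Lambda_n\subset\mathbb R^n$ be full-rank lattices. The following are equivalent.

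1. Some sequence of codes on $\Lambda_n$ achieves capacity.
2. There are inputs on cosets of $\Lambda_n$ with gap $o(n)$.
3. $\delta_G(\Lambda_n)=o(n)$.
4. There are sublattices $L_n\subset\Lambda_n$ of rank $n-o(n)$ that are AWGN-good for variance $\tilde\sigma_w^2$.
5. There are sublattices $L_n\subset\Lambda_n$, shifts $c_n$ and parameters $\sigma_s^2\to P$ such that $D_{L_n+c_n,\sigma_s}$ achieves capacity under MMSE lattice decoding.

In 5), the decoder returns the point of $L_n+c_n$ nearest to $\sigma_s^2Y/(\sigma_s^2+\sigma_w^2)$.

*Proof.* **1) ⇒ 2).** Consider the event that decoding is correct and $Q(X)\le e^{-n(C-\eta)}$. Its probability tends to one. If $X$ and $Y$ were independent, its probability would be at most $e^{-n(C-\eta)}$. By data processing,

$$\mathbb I(X;Y)\ge(1-o(1))\,n(C-\eta)-\log2.$$

**2) ⇒ 3).** Fix $\beta>\alpha$. Since $\alpha\ge1/2$, we have $b_\beta>a_\beta$. By (4), monotonicity and convexity, $K(a_\beta)-K(P)\le o(n)$. Since $H$ is nondecreasing, $K(a)-K(a_\beta)\le\frac n2\log(a_\beta/a)$. Let $n\to\infty$ and then $\beta\downarrow\alpha$.

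**3) ⇒ 4).** By (6), monotonicity and convexity,

$$K(a)-K(t)=o(n)\quad\text{for every fixed }t\ge a.\tag{8}$$

The sublattice $\Lambda'$ of Lemma 3 does not depend on $t$. Letting $n\to\infty$ and then $t\to\infty$ in (7) shows that it has rank $m=n-o(n)$ and that $K_{\Lambda'}(a)=o(n)$. Lemma 4 with $\rho=n^{2/3}$ gives a sublattice $L$ with $P_e(L,a)\to0$ and

$$\log V(L)\le\log V(\Lambda')+H_{\Lambda'}(a)+o(n)=\frac m2\log(2\pi ea)+o(n).$$

The sphere bound supplies the matching lower bound.

**4) ⇒ 5).** This is the dithering argument of [4], which we repeat to match Definition 2. Work in the span of $L$, of dimension $m$, and define $p_t$ for $L$. Let $\tau=\sigma_s^2=P(1-m^{-1/4})$, $X\sim\phi_\tau$ and $S=X\bmod L$. The error of the scaled output is Gaussian with variance at most $a$, so the decoding error probability, averaged over $S$, is at most $P_e(L,a)$.

The probability of $X$ given $S$ is $V(L)\phi_\tau(X)/p_\tau(X)$. We have $\mathbb P\{p_\tau(X)\le e^{-\sqrt m}\}\le e^{-\sqrt m}$, and $\|X\|^2/m\to P$ in probability. This conditional probability is therefore at most $(a/P)^{m/2}e^{o(n)}=e^{-nC+o(n)}$ with probability tending to one.

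By Chebyshev's inequality, $\mathbb E[\|X\|^2\mid S]\le mP$ with probability tending to one. Markov's inequality now gives a value $S=c_n$ that meets the error, rate and power requirements together.

**5) ⇒ 1).** The coset $L_n+c_n$ lies in $\Lambda_n+c_n$. ∎

*Remark 1.* The loss of rank in 4) cannot be avoided. If $L_{n-1}$ is AWGN-good for $\tilde\sigma_w^2$ and has rank $n-1$, then $L_{n-1}\oplus e^{n^2}\mathbb Z$ satisfies 1), but all its full-rank sublattices have far too large a volume.

*Remark 2.* For $\mathsf{SNR}<1$, letting $\beta\downarrow1/2$ in the same proof shows that 1) implies a weaker form of 4), with $\tilde\sigma_w^2$ replaced by $(P+\sigma_w^2)/4$.

### D. Spherical and Gaussian Shaping

The index of $L_n$ in Theorem 2 is unrestricted, since a code on a lattice is also a code on every finer lattice. More can be said if the code must use all the low-energy points of its coset. Call a code *radial* if $Q(x)$ is a nonincreasing function of $\|x\|$ on the whole coset. This includes the uniform distribution on the coset points in a ball about the origin. It also includes every $D_{\Lambda+c,\sigma_s}$, with no condition on the flatness factor.

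**Theorem 3 (Radial codes).** Let $\mathsf{SNR}>1$. If radial codes on $\Lambda_n$ achieve capacity under any decoder, then the AWGN-good sublattices in Theorem 2 can be chosen so that

$$[\Lambda_n\cap\operatorname{span}L_n:L_n]=e^{o(n)}.$$

The proof is given in Appendix A. Up to $o(n)$ dimensions and a subexponential index, ML decoding of ball-shaped codes thus reaches capacity above 0 dB only on lattices that are already good for MMSE lattice decoding.

## IV. Capacity of a Lattice Constellation

Theorem 1 holds for every lattice, at the price of a square root. When the flatness factor is small, the comparison becomes exact to leading order. Let $\delta^*(\Lambda+c)$ be the infimum of $\delta(X)$ over all inputs on $\Lambda+c$. The capacity of this constellation is $C-\delta^*(\Lambda+c)/n$ per channel use.

### A. Optimality of Gaussian Shaping

**Theorem 4 (Capacity of a flat constellation).** Let $\mathsf{SNR}>1$ and $\theta=\frac12(1-\mathsf{SNR}^{-2})$. There is $\varepsilon_0>0$ such that, for every dimension, every lattice with $\varepsilon=\epsilon_\Lambda(\tilde\sigma_w)\le\varepsilon_0$ and every shift $c$,

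$$\delta^*(\Lambda+c)=\tfrac12\,\epsilon_\Lambda(\sqrt2\,\tilde\sigma_w)\left(1+O(\varepsilon^\theta)\right).\tag{9}$$

For a suitable $\sigma_s^2\le P$, the distribution $D_{\Lambda+c,\sigma_s}$ satisfies the power constraint and its gap obeys the same estimate. Both $\varepsilon_0$ and the implied constants depend only on $\mathsf{SNR}$.

The proof is given in Appendix B.

*Remark 3.* The nonzero terms of (2) come in pairs $\pm\xi$, so $\epsilon_\Lambda(\sqrt2\tilde\sigma_w)\le\varepsilon^2/2$. The leading term of the gap per dimension is therefore at most $\varepsilon^2/(4n)$.

**Example 1.** For unbounded pulse-amplitude modulation with spacing $\Delta\to0$ and $\mathsf{SNR}>1$,

$$\delta^*(\Delta\mathbb Z+c)=(1+o(1))\,e^{-4\pi^2\tilde\sigma_w^2/\Delta^2}.$$

More generally, if the dual of a fixed lattice $\Lambda$ has minimum distance $d^*$ and kissing number $N^*$, then

$$\delta^*(\Delta\Lambda+c)\sim\tfrac12N^*e^{-4\pi^2\tilde\sigma_w^2(d^*)^2/\Delta^2}.$$

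Among fine lattice constellations of given density, the exponent is largest when the dual is the densest lattice packing.

### B. Low SNR

The optimality of Gaussian shaping does not extend to every SNR.

**Proposition 2.** Let $\mathsf{SNR}\le1/8$ and $\Omega=2\pi/\Delta$. There is $\kappa>0$ such that the following hold for all sufficiently small $\Delta$.

1. Every $D_{\Delta\mathbb Z+c,\sigma_s}$ that satisfies the power constraint has gap at least $\frac12e^{-\tilde\sigma_w^2\Omega^2}$.
2. Some input on $\Delta\mathbb Z$ has gap at most $e^{-(\tilde\sigma_w^2+\kappa)\Omega^2}$.

A lattice Gaussian input leaves a small periodic ripple on the output density. At low SNR, a slowly varying change of the input weights cancels almost all of it. The details are in Appendix C.

## V. Conclusions and Discussion

For $\mathsf{SNR}\ge1$, the reduction in [3], [4] from capacity-achieving codes to AWGN-good lattices can be reversed, after passing to a sublattice of almost full rank. The variance $\tilde\sigma_w^2$ is thus imposed on the lattice whatever the receiver does. For $\mathsf{SNR}>1$ and a small flatness factor, Gaussian shaping also attains the smallest possible gap to leading order.

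Two ranges remain unresolved. We do not know whether Theorem 2 holds for $\mathsf{SNR}<1$, where we have only Remark 2. Proposition 2 does not refute it, because both gaps there tend to zero. We also have not determined whether Gaussian shaping is optimal to leading order for $1/8<\mathsf{SNR}\le1$.

## Appendix A: Proof of Theorem 3

By the proof of Theorem 2, the codes have gap $\delta=o(n)$, and (8) holds. It suffices to show that $H_\Lambda(a)=o(n)$. Indeed, $H_{\Lambda'}\le H_\Lambda$, and Lemma 4 then bounds the index of $L$ in $\Lambda'=\Lambda\cap\operatorname{span}L$.

Let $N(r)$ count the points $z$ of the code's coset $\Lambda+c$ with $\|z\|^2\le nr$. We bound it from both sides. The symbol $o_P(n)$ denotes a quantity whose ratio to $n$ tends to zero in probability.

*Upper bound.* By (1) and the coupling of Lemma 2, $\|Y\|^2=n(P+\sigma_w^2)+o_P(n)$. Since $\langle X,W\rangle=o_P(n)$, it follows that $\|X\|^2=nP+o_P(n)$. Fix $r<P$. As the code is radial, $Q(X)\le1/N(r)$ with probability tending to one. The argument for 1) ⇒ 2), together with $\mathbb I(X;Y)\le nC$, gives

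$$\log N(r)\le nC+o(n).\tag{10}$$

*Lower bound.* Fix $\beta\in(1/2,\alpha)$, and put $t=a_\beta$ and $s=b_\beta$. Then

$$s+t=P-2\beta(\alpha-\beta)(P+\sigma_w^2)<P.$$

Let $B=\beta Y$, with density $f$, and let $U=X-B$. The coset $\Lambda+U$ depends only on $B$. Given $B$, draw $U'\sim D_{\Lambda+U,\sqrt t}$, and set $Z=B+U'\in\Lambda+c$.

By the chain rule and (5),

$$\mathbb D(U'\|\phi_t)=\mathbb D(U\bmod\Lambda\,\|\,G_t\bmod\Lambda)\le\delta.$$

Lemma 2 therefore gives

$$\|B\|^2=ns+o_P(n),\quad\|U'\|^2=nt+o_P(n),\quad\log p_t(U)=K(t)+o_P(n).\tag{11}$$

Also $\log(f(B)/\phi_s(B))\le o_P(n)$, because its positive part has mean at most $\delta+1$.

We claim that $\langle B,U'\rangle=o_P(n)$. Take a small real $\eta$ with $\beta'=(1+\eta)\beta\ge1/2$. Completing the square gives

$$\mathbb E\left[e^{\eta\langle B,U'\rangle/t}\mid B\right]=e^{\eta^2\|B\|^2/2t}\,\frac{p_t(X-\beta'Y)}{p_t(U)}.$$

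By (5), Lemma 2 and the nonnegativity of divergence,

$$\log p_t(X-\beta'Y)=\mathbb E\log p_t(G_{a_{\beta'}})+o_P(n)\le K(a_{\beta'})+o_P(n).$$

Moreover, $K(a_{\beta'})=K(t)+o(n)$ by (8). Markov's inequality and (11) now give

$$\eta\langle B,U'\rangle\le\tfrac12\eta^2ns+o_P(n).$$

Taking both signs of $\eta$ and letting $\eta\to0$ proves the claim. Hence $\|Z\|^2=n(s+t)+o_P(n)$.

The pair $(B,Z)$ has density $f(v)V(\Lambda)\phi_t(z-v)/p_t(z-v)$, with respect to Lebesgue measure in $v$ and counting measure in $z$. On a set of probability at least $1/2$, we have $\|z\|^2=n(s+t)+o(n)$, and this density is at most

$$e^{o(n)}V(\Lambda)e^{-K(t)}\phi_s(v)\phi_t(z-v).$$

Fix $r\in(s+t,P)$. Integrating over $v$ and summing over $z$ yields

$$\tfrac12\le e^{o(n)}V(\Lambda)e^{-K(t)}N(r)\,\big(2\pi e(s+t)\big)^{-n/2}.$$

By (3), (10) and the monotonicity of $H$,

$$\limsup_n\frac{H(a)}n\le\limsup_n\frac{H(t)}n\le C-\frac12\log\frac{s+t}t.$$

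As $\beta\uparrow\alpha$, the right side tends to $C-\frac12\log(P/a)=0$. ∎

## Appendix B: Proof of Theorem 4

Sums below run over nonzero vectors of $2\pi\Lambda^*$. Put $\psi_\xi=e^{-a\|\xi\|^2/2}$, so that

$$\sum_\xi\psi_\xi=\varepsilon,\qquad\chi:=\sum_\xi\psi_\xi^2=\epsilon_\Lambda(\sqrt2\tilde\sigma_w).$$

Note that $\theta<\min\{1/2,\mathsf{SNR}-1\}$.

*Converse.* Let $X$ be any input on $\Lambda+c$. Put $B=\alpha Y$, $U=X-B$ and $r=1/\mathsf{SNR}$. As in Proposition 1, $U$ has the law of $rB$ plus independent Gaussian noise of variance $a(1-r)$. By periodicity and symmetry, $p_a(U)=p_a(B-c)$. Define

$$F_1(z)=p_a(z-c)-1,\qquad F_2(z)=p_{a(2-r)}(rz)-1,\qquad F=F_1-F_2.$$

Then $|F|\le2\varepsilon$, and $\mathbb EF(B)=0$ for every input on the coset.

We now evaluate $F$ at $G_b$. Since $r^2b=ra$, we have $\mathbb EF_2(G_b)=p_{2a}(0)-1=\chi$. Further,

$$|\mathbb EF_1(G_b)|=|p_P(c)-1|\le\sum_\xi\psi_\xi^{1+\mathsf{SNR}}\le\chi\varepsilon^\theta.$$

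Since $b>a$, we have $p_b\le1+\varepsilon$, and Parseval's identity gives $\mathbb EF_1(G_b)^2\le(1+\varepsilon)\chi$.

Expanding $F_2$ by (2) gives $\mathbb EF_2(G_b)^2=\sum_{\xi,\zeta}\psi_\xi\psi_\zeta\,k(\xi,\zeta)$, with the symmetric kernel

$$k(\xi,\zeta)=\psi_\xi\psi_\zeta e^{ra\langle\xi,\zeta\rangle}=\psi_\xi^{1-r^2}e^{-a\|\zeta-r\xi\|^2/2}.$$

Shifting a lattice does not increase its Gaussian mass, so $\sum_\zeta k(\xi,\zeta)\le\varepsilon^{2\theta}(1+\varepsilon)$. Using $2\psi_\xi\psi_\zeta\le\psi_\xi^2+\psi_\zeta^2$, we obtain

$$\mathbb EF_2(G_b)^2\le(1+\varepsilon)\varepsilon^{2\theta}\chi.$$

By (1) and the Donsker–Varadhan inequality,

$$\begin{aligned}\delta(X)&\ge\mathbb EF(B)-\log\mathbb Ee^{F(G_b)}\\&\ge-\mathbb EF(G_b)-\tfrac12e^{2\varepsilon}\,\mathbb EF(G_b)^2\\&\ge\chi\left[1-\varepsilon^\theta-\tfrac12e^{2\varepsilon}(1+\varepsilon)(1+\varepsilon^\theta)^2\right].\end{aligned}$$

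This is the lower bound in (9).

*Achievability.* Let $X\sim D_{\Lambda+c,\sqrt\tau}$, and define $\alpha_\tau,a_\tau,b_\tau$ with $\tau$ in place of $P$. Differentiating the normalizing sum, and completing the square in the output density $f_Y$, give

$$\mathbb E\|X\|^2=n\tau+2\tau^2\,\partial_\tau\log p_\tau(c),\qquad\frac{f_Y(y)}{\phi_{\tau+\sigma_w^2}(y)}=\frac{p_{a_\tau}(\alpha_\tau y-c)}{p_\tau(c)}.\tag{12}$$

These identities hold at every SNR.

Fix $\theta'\in(\theta,\mathsf{SNR}-1)$ and put $P_0=(2+\theta')a$, so that $\sigma_w^2<P_0<P$. For $\tau\in[P_0,P]$,

$$|\partial_\tau p_\tau(c)|\le\frac1a\sum_\xi\psi_\xi^{2+\theta'}\log\frac1{\psi_\xi}\le\frac{\chi\varepsilon^\theta}{ae(\theta'-\theta)}.$$

Since $p_\tau(c)\ge1-\varepsilon$, it follows that $|\mathbb E\|X\|^2-n\tau|\le\kappa P\chi\varepsilon^\theta$, with $\kappa$ depending only on $\mathsf{SNR}$. Choose

$$\tau=P\left(1-\kappa\chi\varepsilon^\theta/n\right).$$

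For small $\varepsilon_0$ this lies in $[P_0,P]$, and the power constraint holds.

The function $t^{n/2}p_t(0)$ is increasing, and $(a/a_\tau)^{n/2}\le(P/\tau)^{n/2}=1+O(\chi\varepsilon^\theta)$. Hence

$$p_{a_\tau}(0)-1=O(\varepsilon),\qquad p_{2a_\tau}(0)-1\le\chi\,(1+O(\varepsilon^\theta)).$$

Write the density ratio in (12) as $1+\nu$. Then $|\nu|=O(\varepsilon)$, and $\nu$ has mean zero under $\phi_{\tau+\sigma_w^2}$. Since $b_\tau\ge a_\tau$, the Parseval argument above bounds its second moment by $\chi(1+O(\varepsilon^\theta))$. Expanding $(1+\nu)\log(1+\nu)$ gives

$$\mathbb D(Y\|\phi_{\tau+\sigma_w^2})\le\tfrac12\chi\,(1+O(\varepsilon^\theta)).$$

Finally,

$$\delta(X)=\mathbb D(Y\|\phi_{\tau+\sigma_w^2})+\frac n2\log\frac{P+\sigma_w^2}{\tau+\sigma_w^2}+\frac{n\tau-\mathbb E\|X\|^2}{2(\tau+\sigma_w^2)},$$

and the last two terms are $O(\chi\varepsilon^\theta)$. ∎

## Appendix C: Proof of Proposition 2

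All estimates are for $\Omega\to\infty$.

*Part 1.* Put $\tau=\sigma_s^2$. We may assume that $\delta(X)\le e^{-a\Omega^2}$. Then $P-\mathbb EX^2=O(e^{-a\Omega^2})$ by (1).

The power is nondecreasing in $\tau$. By (12), it equals $\tau+O(\Omega^2e^{-\tau\Omega^2/2})$, uniformly in $c$ and in $\tau\in[P/2,2P]$. It follows first that $\tau=P+o(\Omega^{-2})$, and then that $\tau=P+o(e^{-a\Omega^2/2})$.

The density ratio in (12) is thus

$$1+2e^{-a\Omega^2/2}\left[\cos\Omega(\alpha_\tau y-c)+o(1)\right].$$

The mean absolute value of the cosine tends to $2/\pi$, and $\|\phi_{\tau+\sigma_w^2}-\phi_{P+\sigma_w^2}\|_1=O(|\tau-P|)$. Therefore

$$\|f_Y-\phi_{P+\sigma_w^2}\|_1=(4/\pi+o(1))\,e^{-a\Omega^2/2}.$$

Pinsker's inequality gives $\delta(X)\ge(8/\pi^2-o(1))e^{-a\Omega^2}$, which proves Part 1.

*Part 2.* Let $M=\lceil1.1\,b\Omega^2\rceil$. Let $\omega_0,\dots,\omega_M$ be equally spaced from $-\Omega/8$ to $\Omega/8$, and let

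$$\ell_j=\prod_{k\ne j}\frac{\Omega-\omega_k}{\omega_j-\omega_k}$$

be the Lagrange coefficients for extrapolation to $\Omega$. The nodes are symmetric, so $\prod_k(\Omega-\omega_k)\le\Omega^{M+1}$. Hence

$$\sum_j|\ell_j|\le\frac87\,\frac{(8M)^M}{M!}\le\frac87(8e)^M=O(e^{3.39\,b\Omega^2}).\tag{13}$$

The errors $r_k=\Omega^k-\sum_j\ell_j\omega_j^k$ vanish for $k\le M$. To bound the others, write $\prod_j(1-\omega_jx)^{-1}=\sum_lh_lx^l$. Pairing opposite nodes shows that $h_l\ge0$. For $k>M$, the divided-difference formula for the interpolation error gives

$$0\le r_k=\prod_j(\Omega-\omega_j)\sum_{l=0}^{k-M-1}h_l\,\Omega^{k-M-1-l}\le\Omega^k,\tag{14}$$

where the last step extends the sum to all $l\ge0$.

Let $|\tau-P|\le\Omega^{-3}$. Then $a_\tau\Omega^2$ and $b_\tau\Omega^2$ differ from $a\Omega^2$ and $b\Omega^2$ by $o(1)$. Give $x\in\Delta\mathbb Z$ the weight $\Delta\phi_\tau(x)(1-g(x))$, where

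$$g(x)=2\sum_j\ell_je^{-\tau(\Omega^2-\omega_j^2)/2}\cos\omega_jx.$$

Since $P\ge9b$, (13) gives $\sup|g|\to0$. The weights are therefore positive for large $\Omega$.

With $z=\alpha_\tau y$, Poisson summation gives

$$\sum_{x\in\Delta\mathbb Z}\Delta\phi_\tau(x)e^{i\omega x}\phi_{\sigma_w^2}(y-x)=\phi_{\tau+\sigma_w^2}(y)\sum_{m\in\mathbb Z}e^{-a_\tau(\omega+m\Omega)^2/2}e^{i(\omega+m\Omega)z}.$$

So the unnormalized output density is $\phi_{\tau+\sigma_w^2}(1+\nu)$, with

$$\nu=2e^{-a_\tau\Omega^2/2}\operatorname{Re}R(z)+\text{remainder},\qquad R(z)=e^{i\Omega z}-\sum_j\ell_je^{-b_\tau(\Omega^2-\omega_j^2)/2}e^{i\omega_jz}.$$

The remainder has two parts. The unperturbed weights contribute the terms with $|m|\ge2$, whose sum is $O(e^{-2a\Omega^2})$. The function $g$ contributes the terms with $m\ne0$. By (13) and $|\omega_j|\le\Omega/8$, their sum is at most a constant times

$$e^{-a\Omega^2/2}\exp\left\{\left(3.39\,b-\tfrac{63}{128}b-\tfrac38a\right)\Omega^2\right\}\le e^{-a\Omega^2/2}e^{-0.1\,b\Omega^2},$$

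where we used $a\ge8b$.

Under $\phi_{\tau+\sigma_w^2}$, the variable $z$ is Gaussian with variance $b_\tau$. We have

$$\mathbb Ee^{i(\omega-\omega')z}=e^{-b_\tau(\omega^2+\omega'^2)/2}\sum_k\frac{(b_\tau\omega\omega')^k}{k!}.$$

Together with (14), this gives

$$\mathbb E|R(z)|^2=e^{-b_\tau\Omega^2}\sum_k\frac{b_\tau^kr_k^2}{k!}\le\mathbb P\{\mathrm{Poisson}(b_\tau\Omega^2)>M\}.$$

The right side is exponentially small in $\Omega^2$. Thus $\mathbb E\nu^2\le e^{-(a+2\kappa)\Omega^2}$ for some $\kappa>0$ and all large $\Omega$, uniformly in $\tau$.

Now normalize the weights, whose total is $1+\mathbb E\nu$. The output then has chi-square divergence $O(\mathbb E\nu^2)$ from $\phi_{\tau+\sigma_w^2}$. By the Cauchy–Schwarz inequality, the input power is $\tau+o(\Omega^{-3})$. It is continuous in $\tau$, so some admissible $\tau$ makes it exactly $P$. Among centered Gaussians, the one with matching second moment minimizes the divergence. For this choice of $\tau$,

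$$\delta(X)=\mathbb D(Y\|\phi_{P+\sigma_w^2})\le\mathbb D(Y\|\phi_{\tau+\sigma_w^2})=O(\mathbb E\nu^2)\le e^{-(a+\kappa)\Omega^2}.\qquad∎$$
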